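# The Price of Polynomial Time in Agnostic Selective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective classifier is allowed to abstain. It is pointwise-competitive if every prediction it does make coincides with that of the best hypothesis in the class. Gelbhart and El-Yaniv showed that, given enough examples, this can be guaranteed while rejecting a mass of $O(\theta R^*)$, where $R^*$ is the best risk in the class and $\theta$ is the disagreement coefficient. Their rule solves an agnostic risk minimization problem at every test point, which is NP-hard already for halfspaces.

We determine what polynomial time can achieve. For any class of VC dimension $d$, we give a pointwise-competitive learner that solves only noise-free consistency problems and rejects $\tilde O(d^2\theta R^*)$. For halfspaces it runs in polynomial time under every distribution. Our main result is that the exponent 2 is optimal for halfspaces: unless NP = RP, no polynomial-time learner, proper or improper, attains $d^{2-\epsilon}\theta R^*$. If $R^*$ is known within a factor of two, the optimal exponent is 1. The proof also shows that the minimum number of mistakes of a halfspace is NP-hard to approximate within $d^{1-\epsilon}$.

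**Keywords:** selective classification, pointwise-competitive, disagreement coefficient, agnostic learning, halfspaces, hardness of approximation, active learning

## 1. Introduction

**Pointwise-competitive selective classification (PCS)** asks a learner to reproduce the predictions of the unknown risk minimizer $f^*$ exactly, and to abstain wherever it cannot. In the realizable case the task is well understood. The consistent selective strategy of El-Yaniv and Wiener [10] predicts where all consistent hypotheses agree, and for halfspaces this is checked by linear programming.

For the agnostic case, Wiener and El-Yaniv [23] introduced the strategy LESS. Gelbhart and El-Yaniv [11] improved it to ILESS, whose rejection mass after $m$ examples is $O(\theta R^*)+\tilde O(\theta d/m)$ under every distribution. Here $\theta$ is Hanneke's **disagreement coefficient** [13]. They used this bound to relate fast rejection rates to exponential label savings in **active learning**.

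Both agnostic strategies need a constrained empirical risk minimizer (ERM) for each test point, and both papers leave its computation to heuristics. A heuristic that misses the minimizer can accept a point on which it disagrees with $f^*$, so the defining guarantee is lost. We ask whether the guarantee can be kept in polynomial time, and how much coverage this costs.

Our first contribution is a strategy, SLESS, that reduces agnostic PCS to noise-free consistency checks. It is pointwise-competitive under every distribution, and its rejection bound exceeds that of ILESS by a factor $\tilde O(d^2)$. It also yields an active learner that chooses its queries in polynomial time.

Our second and main contribution is a matching lower bound for halfspaces. Table 1 summarizes the results.

| Resources of the learner | Attainable | Impossible unless NP = RP |
|---|---|---|
| Unlimited time | $O(\theta R^*)$ [11] | |
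| Polynomial time, $R^*$ known within a factor 2 | $\tilde O(d\,\theta R^*)$ | $d^{1-\epsilon}\theta R^*$ |
| Polynomial time | $\tilde O(d^2\theta R^*)$ | $d^{2-\epsilon}\theta R^*$ |

*Table 1: Leading term of the rejection mass for halfspaces in $\mathbb R^d$ (Theorems 5 and 10).*

The square arises because a prediction needs two certificates. The learner must find a good hypothesis with the predicted label, and it must rule out a better one with the opposite label. Each task loses a factor $d$, and the losses multiply.

Proving this requires a nearly optimal hardness result for halfspace ERM. The largest factor we know of from earlier work on its worst-case approximability is $2^{\log^{1-\epsilon}d}$, assuming that NP is not in quasi-polynomial time [4, 1]. We obtain NP-hardness within $d^{1-\epsilon}$, without the PCP theorem. Lower bounds for improper learning of halfspaces have relied on average-case or lattice assumptions [8, 21], and there are known obstacles to basing such bounds on NP-hardness [2]. They do not arise here, because a PCS learner must be correct on every distribution.

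Several ingredients come from earlier work. Avoiding noise by drawing small subsamples is due to Kearns and Li [16], and voting over subsamples appears in [14, 3]. Umans [22] used dispersers to create large approximation gaps. Our locally consistent tables are in the spirit of [19, 6], and our hash functions are those of [12]. The closest efficient pointwise guarantee we know is that of Balcan et al. [5], for log-concave marginals and a given corruption budget. Huang and Juba [15] study the complexity of a different selective objective, the conditional error.

## 2. Definitions

Let $\mathcal F$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension at most $d$. Let $S_m$ be an i.i.d. sample of size $m$ from a distribution $\mathcal P$ on $\mathcal X\times\{\pm1\}$. We write $R(f)$ and $\hat R(f)$ for the true and empirical zero-one errors. As in [11], a true risk minimizer $f^*\in\mathcal F$ is assumed to exist but need not be unique. Put $R^*=R(f^*)$.

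A *selective classifier* $(f,g)$ predicts $f(x)$ if $g(x)=1$ and abstains if $g(x)=0$. Its *rejection mass* is $\Pr\{g(X)=0\}$. It is *pointwise-competitive* if $g(x)=1$ implies $f(x)=f^*(x)$, for all $x$ and all minimizers $f^*$.

For $V\subseteq\mathcal F$, let $DIS(V)$ be the set of points on which two members of $V$ differ, and let $\Delta V$ be its probability. Let $B(f,r)=\{f'\in\mathcal F:\Pr\{f'(X)\ne f(X)\}\le r\}$.

**Definition 2.1 (Disagreement coefficient [13]).**
$$\theta_f(r_0)=\sup_{r>r_0}\frac{\Delta B(f,r)}{r}.$$

**Definition 2.2 (Consistency oracle).** A hypothesis *fits* a finite labeled set if it makes no mistake on it. The set is *consistent* if some member of $\mathcal F$ fits it. A consistency oracle returns such a member or reports that none exists.

A *halfspace* is a function $x\mapsto\operatorname{sign}\langle w,x\rangle$ on $\mathbb R^d$, with $\operatorname{sign}(0)=+1$. A positive example is thus a homogeneous weak inequality on $w$, and a negative example is a strict one. On rational data, linear programming gives a polynomial-time consistency oracle.

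A learner is *efficient* if training, and evaluating its output at a point, take time polynomial in the bit length of their inputs. It may be randomized. Our algorithm returns $f\in\mathcal F$, but our lower bounds do not require this.

## 3. Convergence Bounds and ILESS

Throughout, $0<\delta<1$ and
$$A=4\ln\frac{16(2m+1)^d}{\delta}.$$
The first lemma follows from [9, Lemma 1], Sauer's lemma and $\sqrt{ab}\le(a+b)/2$.

**Lemma 1 ([9]).** *With probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies*
$$R(f)\le2\big(\hat R(f)+A/m\big),\qquad \hat R(f)\le2\big(R(f)+A/m\big).$$

We denote this event by $\mathcal E$. We also need the $\epsilon$-net theorem.

**Lemma 2 ([7]).** *Draw $k$ i.i.d. examples from any distribution, and let $\epsilon k\ge8$. The probability that they are fitted by some $f\in\mathcal F$ of error greater than $\epsilon$ is at most $2(2k+1)^d2^{-\epsilon k/2}$.*

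ILESS collects all hypotheses whose empirical error is close to the minimum, and abstains on their disagreement set. Its rejection mass is at most $\theta_{f^*}(R_0)R_0$ with $R_0=O(R^*+A/m)$ [11]. Deciding whether to abstain at $x$ requires the least empirical error among hypotheses that contradict the ERM at $x$. The next section replaces this computation by a vote.

## 4. SLESS

A parameter $\lambda\ge1$ trades time for coverage. Put
$$p=4^{-\lambda},\qquad t=\lceil 2A/p\rceil,\qquad \alpha(u)=24+\frac{4d}{\lambda}\log_2\Big(1+\frac{2\lambda}{u}\Big).$$
The function $\alpha(u)$ is decreasing, and $u\,\alpha(u)$ is increasing.

A *$u$-batch* consists of $t$ independent subsamples, each made of $k$ uniform draws with replacement from $S_m$. Here $k=\lfloor\lambda/u\rfloor$ if $u\le1/2$, and $k=0$ otherwise.

> **Strategy 1: Subsampled Low-Error Selective Strategy (SLESS)**
>
> **Input:** $S_m$, $\delta$, $\lambda$, a consistency oracle, and optionally a number $\nu\ge R^*$.
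>
> **Output:** a selective classifier $(\hat f,g)$.
>
> 1. For each $u\in\{1,\frac12,\dots,2^{-\lceil\log_2m\rceil}\}$, draw a $u$-batch and pass each subsample to the oracle. Let $\hat f$ be a returned hypothesis of least empirical error.
> 2. Set $\hat u=4\hat R(\hat f)+6A/m$. If $\nu$ is given, set $\hat u=2(\nu+A/m)$ instead.
> 3. Draw and store a fresh $\hat u$-batch $C_1,\dots,C_t$.
> 4. Set $g(x)=1$ if and only if fewer than $pt/2$ of the sets $C_i\cup\{(x,-\hat f(x))\}$ are consistent.

Training takes $O(4^\lambda A\log m)$ oracle calls, and each test point takes $O(4^\lambda A)$.

**Definition 4.1.** A $u$-batch is *good* if both of the following hold.

- (a) Every $f\in\mathcal F$ with $\hat R(f)\le u$ fits at least $pt/2$ of its subsamples.
- (b) Fewer than $pt/2$ of its subsamples are fitted by some $f\in\mathcal F$ with $\hat R(f)>u\,\alpha(u)$.

**Lemma 3.** *For any $S_m$ and $u>0$, a $u$-batch is good with probability at least $1-\delta/8$.*

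The proof is in the Appendix. Correctness does not depend on how well step 1 approximates the ERM, as we show next.

**Lemma 4 (SLESS is pointwise-competitive).** *If $\mathcal E$ occurs and the stored batch is good, then $(\hat f,g)$ is pointwise-competitive.*

**Proof.** Every minimizer satisfies $\hat R(f^*)\le2(R^*+A/m)$. We have $R^*\le R(\hat f)\le2(\hat R(\hat f)+A/m)$, and $R^*\le\nu$ when $\nu$ is given. Hence $\hat R(f^*)\le\hat u$ in both variants, and $f^*$ fits at least $pt/2$ of the $C_i$.

If $f^*(x)\ne\hat f(x)$, then $f^*$ still fits these sets after $(x,-\hat f(x))$ is added. So $g(x)=0$. ∎

**Theorem 5.** *Fix $r\ge R^*+A/m$ and let $\alpha=\alpha(r)$. With probability at least $1-\delta$, SLESS is pointwise-competitive and, for every $f^*$,*
$$\Pr\{g(X)=0\}\le\Delta B(f^*,35\alpha^2r)\le35\alpha^2\,\theta_{f^*}(r)\,r.$$
*If $\nu$ is given and $r=\nu+A/m$, the same holds with $9\alpha$ in place of $35\alpha^2$.*

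**Proof.** Every rejected point lies in $DIS(\mathcal F)$, so the rejection bound is trivial when $r>1/4$. Otherwise step 1 uses a value $u_0\in[2r,4r)$. Assume that $\mathcal E$ occurs and that both the $u_0$-batch and the stored batch are good. This has probability at least $1-\delta$, and Lemma 4 applies.

Since $\hat R(f^*)\le2r\le u_0$, at least $pt/2$ subsamples of the $u_0$-batch are consistent. By (b), on one of them the oracle must return a hypothesis of empirical error at most $u_0\alpha(u_0)$. Therefore
$$\hat R(\hat f)\le4\alpha r,\qquad \hat u\le16\alpha r+6r\le17\alpha r.$$

Let $x$ be rejected. By (b) for the stored batch, some $f\in\mathcal F$ has $f(x)\ne\hat f(x)$ and
$$\hat R(f)\le\hat u\,\alpha(\hat u)\le17\alpha^2r.$$
Each $h\in\{f,\hat f\}$ then satisfies
$$\Pr\{h(X)\ne f^*(X)\}\le R(h)+R^*\le2\hat R(h)+3r\le35\alpha^2r.$$
Thus $x\in DIS(B(f^*,35\alpha^2r))$.

If $\nu$ is given, then $\hat u=2r$. Both hypotheses now have empirical error at most $4\alpha r$, and the radius becomes $8\alpha r+3r\le9\alpha r$. ∎

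For halfspaces with $\lambda=1$, Theorem 5 gives the upper bounds of Table 1. For a fixed class with $\theta_{f^*}(r)=O(\operatorname{polylog}(1/r))$, SLESS has a fast $R^*$ rejection rate in the sense of [11].

The following example shows that, up to logarithmic factors, no oracle algorithm improves on the trade-off $(d/\lambda)^2$. It is also the model for the reduction in Section 6.

**Example 1.** Let $1\le s\le n/2$. Consider a learner that sees the class only through the oracle and is always pointwise-competitive with probability $0.99$. Suppose that training and one evaluation together take at most $2^s/100$ calls.

The domain has three parts, each with a uniform marginal. The parts $X_1$ and $X_2$ have $2n$ points each, with total masses $s/(4n)$ and $1/8$. The part $Z$ has $100m$ points and the remaining mass, which is at least $3/4$.

Identify a hypothesis with its set of negative points. The base class contains the subsets of $X_1$ of size at least $n$, and the sets $T\cup\{z\}$ with $T\subseteq X_2$, $|T|\ge n$ and $z\in Z$. Draw uniform $s$-subsets $T_1\subseteq X_1$ and $T_2\subseteq X_2$, and a uniform test point $z\in Z$. We define two problems, both of VC dimension at most $2n+1$.

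- In the first, add $T_1$ to the class and label every point $+1$. Then $f^*=T_1$ and $R^*=s^2/(8n^2)$. The other subsets of $X_1$ in the class are at distance at least $\Pr(X_1)/4$ from $f^*$. The remaining hypotheses are at distance at least $1/16$. Hence $\theta_{f^*}(0)\le16$.
- In the second, add $T_2\cup\{z\}$ to the class and label only $z$ negative. The added hypothesis has risk $s/(16n)$ and is the unique minimizer. So the learner predicts $+1$ at $z$ with probability at most $0.01$.

Let the oracle answer from the base class, by a fixed rule, whenever possible. A query fitted only by the added hypothesis must label more than $n$ points of $X_i$ positive. A random $T_i$ avoids those points with probability at most $2^{-s}$. Thus, in either problem, adding the hypothesis changes the run with probability at most $0.01$. The two samples differ with probability at most $0.01$.

In the first problem the learner therefore predicts $+1$ at $z$ with probability at most $0.04$, and $-1$ with probability at most $0.01$. For some $T_1$, its expected rejection mass exceeds $0.7$, although $\theta_{f^*}(0)R^*\le2(s/n)^2$.

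## 5. From Satisfiability to Sparse Flows

Example 1 hides a small set behind an oracle. To do the same with halfspaces, we hide a sparse point in an explicit polytope.

**Theorem 6.** *Fix $\gamma>0$. Let $\varphi$ be a 3CNF formula, and let $n$ be at least its number of variables plus its number of literal occurrences. In deterministic time polynomial in $n$, one can construct positive integers $s,G$ and a system $Mv=b$ in $N\ge n$ unknowns with entries in $\{0,\pm1\}$. The numbers $N,s,G$ depend only on $n$ and $\gamma$, they satisfy $G\ge N^{1-\gamma}$, and:*

1. *Every nonnegative solution has at least $s$ nonzero entries.*
2. *If $\varphi$ is satisfiable, some nonnegative solution has exactly $s$ nonzero entries.*
3. *If $\varphi$ is unsatisfiable, every nonnegative solution has more than $Gs$ nonzero entries.*

We view a satisfying assignment as a path through an exponentially wide layered graph. We hash the layers down to polynomial width in many overlapping ways, and ask for a unit flow in each hashed graph. Hashing creates spurious paths. We show, however, that sparse flows which agree on the overlaps can be lifted to a true path.

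**Lemma 7 ([12, Theorem 3.3]).** *Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $H,\ell$ be positive integers. Identify $\mathbb F_q^n$ with the polynomials of degree less than $n$. For a seed $y\in\mathbb F_q$, put*
$$h_y(a)=\big((a^{H^i}\bmod E)(y)\big)_{i=0}^{\ell-1}\in\mathbb F_q^\ell.$$
*For uniform $y$, every $U\subseteq\mathbb F_q^n$ with $|U|\le H^\ell$ satisfies $\mathbb E|h_y(U)|\ge(1-nH\ell/q)|U|$.*

When $q$ and $H$ are powers of two, each $h_y$ is additive, and $E$ can be found in deterministic polynomial time [20]. We use a weighted version for several seeds, proved in the Appendix.

**Lemma 8.** *Let $|U|\le H^{\ell^2}$, and list $U$ in order of non-increasing weights $w_a\ge0$. Draw $\ell$ independent uniform seeds. Call $a$ a duplicate if some earlier element has the same hash value as $a$ under all these seeds. Then*
$$\sum_{a\in U}w_a\Pr\{a\text{ is a duplicate}\}\le\kappa\sum_{a\in U}w_a,\qquad \kappa=nH\ell^2/q.$$

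**Proof of Theorem 6.**

*Encoding the formula.* Give each literal occurrence a coordinate of $\mathbb F_2^n$. For each variable, form a list containing the zero vector and the indicator vector of its occurrences. For each clause, form a list of seven vectors supported on its three occurrences, recording the value patterns that satisfy it.

By repeating entries and adding lists of zeros, we obtain lists $E_1,\dots,E_n$ with seven entries each. A choice of one entry per list sums to zero exactly when the clause patterns agree with the variables. Hence
$$\varphi\text{ is satisfiable}\iff0\in E_1+\dots+E_n.\tag{1}$$

*Parameters.* Let $\ell$ be a large constant and put $\beta=(4n)^{-(\ell+1)}$. Let $Q$ be the least power of two that is at least $28\ell^2(\ell+1)n^2/\beta$. Set
$$H=Q^\ell,\qquad q=Q^{\ell+1},\qquad K=H^{\ell^2}=Q^{\ell^3}.$$
Then $\kappa=n\ell^2/Q$, and
$$\frac{7(\ell+1)\kappa}{\beta}\le\frac1{4n},\qquad \beta^{1/(\ell+1)}=\frac1{4n},\qquad 2\kappa<\beta.\tag{2}$$

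For a tuple of seeds $\sigma=(\sigma_0,\dots,\sigma_\ell)\in\mathbb F_q^{\ell+1}$, let
$$\pi_\sigma(a)=(h_{\sigma_0}(a),\dots,h_{\sigma_\ell}(a)).$$
Write $\sigma_{-j}$ for $\sigma$ without its $j$th seed, and define $\pi_{\sigma_{-j}}$ in the same way.

*The system.* For each $\sigma$, form a layered graph with nodes $(i,c)$, where $0\le i\le n$ and $c=(c_0,\dots,c_\ell)\in(\mathbb F_q^\ell)^{\ell+1}$. Each entry $e$ of $E_i$ gives an edge from $(i-1,c)$ to $(i,c+\pi_\sigma(e))$, for every $c$.

The unknowns are the flows on all edges of all these graphs. Let $T_{i,\sigma}(c)$ denote the flow through the node $(i,c)$ of graph $\sigma$. There are two kinds of equations.

- (F) Each graph carries a unit flow from $(0,0)$ to $(n,0)$.
- (C) For all $i$ and $j$, the marginal $\sum_{c_j}T_{i,\sigma}(c)$, as a function of the other coordinates of $c$, does not depend on $\sigma_j$.

In a nonnegative solution each $T_{i,\sigma}$ is a probability vector. The number of unknowns is
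$$N=7nq^{(\ell+1)^2}\le Q^{(\ell+1)^3+1}.$$
Put $s=nq^{\ell+1}$ and $G=\lfloor K/(7s)\rfloor\ge Q^{\ell^3-(\ell+1)^2-1}$. For $\ell$ large enough in terms of $\gamma$, we have $G\ge N^{1-\gamma}$. The construction takes polynomial time.

Each of the $q^{\ell+1}$ unit flows uses at least $n$ edges, which proves claim 1. If $e_1+\dots+e_n=0$ with $e_i\in E_i$, send each flow along the hashes of the partial sums. This satisfies (F) and (C), and proves claim 2.

*Lifting a sparse solution.* Let $v$ be a nonnegative solution with at most $Gs\le K/7$ nonzero entries. We show that $\varphi$ is satisfiable. Expectations below are over uniform $\sigma$.

For $i=0,\dots,n$ we construct a set $U_i\subseteq E_1+\dots+E_i$ and nonnegative functions $\psi_a(\sigma)$, $a\in U_i$. The value $\psi_a(\sigma)$ is the amount of flow in graph $\sigma$ that we attribute to the true partial sum $a$. We maintain four properties.

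- (I1) $\psi_a(\sigma)\le T_{i,\sigma}(\pi_\sigma(a))$ for all $a$ and $\sigma$.
- (I2) Each $\psi_a$ has a positive maximum, attained on at least a $\beta$ fraction of the tuples $\sigma$.
- (I3) $|U_i|\le K/7$.
- (I4) The *mass* $\sum_a\mathbb E\psi_a$ lies in $[1-i/(2n),\,1]$.

Start with $U_0=\{0\}$ and $\psi_0\equiv1$. We pass from layer $i-1$ to layer $i$ in three steps.

*Step 1: follow the flow.* For each $a\in U_{i-1}$ and each $\sigma$, divide $\psi_a(\sigma)$ among the seven edges leaving $(i-1,\pi_\sigma(a))$, in proportion to their flows. By (I1) this is possible, and no share exceeds the flow on its edge. Credit the share on the edge of entry $e$ to the vector $a+e$.

This defines functions $\psi'_a$ for $a\in U'=U_{i-1}+E_i$. The mass is unchanged, and $|U'|\le K$. By additivity of $\pi_\sigma$, the shares credited to $a$ lie on distinct edges entering $(i,\pi_\sigma(a))$. So (I1) holds for $\psi'$ at layer $i$.

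Put $w_a=\max_\sigma\psi'_a(\sigma)$. By (I2) and (I4) at layer $i-1$,
$$\sum_{a\in U'}w_a\le7\sum_{a\in U_{i-1}}\max_\sigma\psi_a(\sigma)\le\frac7\beta.\tag{3}$$

*Step 2: remove collisions.* Order $U'$ by non-increasing $w_a$. This order does not depend on $\sigma$. Set $\psi''_a(\sigma)=0$ if $a$ is a duplicate under $\sigma_{-j}$ for some $j$, and set $\psi''_a(\sigma)=\psi'_a(\sigma)$ otherwise. By Lemma 8, (3) and (2), the mass lost is at most $(\ell+1)\kappa\cdot7/\beta\le1/(4n)$.

Now fix $j$ and $\sigma_{-j}$. The vectors $a$ with $\max_{\sigma_j}\psi''_a(\sigma)>0$ have distinct values $\pi_{\sigma_{-j}}(a)$. By (I1), each such maximum is at most the entry of the marginal in (C) at $\pi_{\sigma_{-j}}(a)$. That marginal is a single probability vector, common to all $\sigma_j$. Therefore
$$\sum_{a\in U'}\max_{\sigma_j}\psi''_a(\sigma)\le1.\tag{4}$$

*Step 3: remove peaks.* Let $\xi_a\ge0$ be the largest number such that $\Pr\{\psi''_a\ge\xi_a\}\ge\beta$. Define the new functions by $\psi_a=\min(\psi''_a,\xi_a)$, and let $U_i=\{a\in U':\xi_a>0\}$. Properties (I1) and (I2) are immediate.

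For $\xi>0$, let $P_a(\xi)$ be the density of the set $\{\sigma:\psi''_a(\sigma)\ge\xi\}$. Let $P_{a,j}(\xi)$ be the density of its projection that omits coordinate $j$. The Loomis–Whitney inequality [17] states that
$$P_a(\xi)^\ell\le\prod_{j=0}^\ell P_{a,j}(\xi).$$
For $\xi>\xi_a$ we have $P_a(\xi)<\beta$. With the AM–GM inequality this gives
$$P_a(\xi)\le\beta^{1/(\ell+1)}P_a(\xi)^{\ell/(\ell+1)}\le\frac1{4n(\ell+1)}\sum_{j=0}^\ell P_{a,j}(\xi).$$
Also $\int_0^\infty P_{a,j}(\xi)\,d\xi=\mathbb E\max_{\sigma_j}\psi''_a$. By (4), the mass lost in this step is
$$\sum_a\int_{\xi_a}^\infty P_a(\xi)\,d\xi\le\frac1{4n(\ell+1)}\sum_{j=0}^\ell\mathbb E\sum_a\max_{\sigma_j}\psi''_a\le\frac1{4n}.$$
Steps 2 and 3 together lose at most $1/(2n)$, which proves (I4).

For (I3), choose for each $a\in U_i$ a tuple $\sigma$ with $\psi_a(\sigma)>0$. By (I1), an edge of positive flow enters the node $(i,\pi_\sigma(a))$ of graph $\sigma$. Two vectors cannot select the same node of the same graph, since the later one would be a duplicate. Thus $|U_i|$ is at most the number of nonzero entries of $v$, which is at most $K/7$.

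*The last layer.* By (I4) there is some $a\in U_n$. Each $T_{n,\sigma}$ is concentrated at $0$, so (I1) and (I2) give $\Pr\{\pi_\sigma(a)=0\}\ge\beta$. If $a\ne0$, Lemma 8 applied to $\{0,a\}$ with unit weights bounds this probability by $2\kappa<\beta$. Hence $a=0$, and $\varphi$ is satisfiable by (1). This proves claim 3. ∎

**Corollary 9.** *For every $\epsilon>0$, it is NP-hard to approximate within $d^{1-\epsilon}$ the minimum number of mistakes of a halfspace on a labeled sample in $\mathbb Z^d$.*

**Proof.** Apply Theorem 6 with $\gamma=\epsilon/2$ and large $n$. Use the weight vector $(v,\tau)$, so $d=N+1$. Include $Gs+1$ copies of each inequality in $v\ge0$, $Mv=\tau b$ and $\tau>0$, writing each equation as two inequalities. Include one copy of each inequality $-v_i\ge0$. The optimum is at most $s$ if $\varphi$ is satisfiable, and greater than $Gs$ otherwise. ∎

## 6. A Reduction from Sparse Flows to Selective Classification

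We now show that an efficient learner cannot cover even half of the distribution on certain problems where ILESS covers nearly all of it. In this section $\theta$ denotes the largest value of $\theta_{f^*}(0)$ over minimizers, and $L$ bounds the bit length of the examples.

**Theorem 10.** *Fix $\epsilon>0$. Suppose an efficient learner for halfspaces has the following properties on all finitely supported distributions over $\mathbb Z^d\times\{\pm1\}$.*

- *(a) Its output is pointwise-competitive with probability at least $0.99$.*
- *(b) If $\theta R^*\le d^{-2+\epsilon}$ and $m$ exceeds a fixed polynomial in $d$, $L$ and $\theta$, its rejection mass is at most $1/2$ with probability at least $0.99$.*

*Then NP = RP. The same conclusion holds, with $d^{-1+\epsilon}$ in (b), for a learner that is given a number $\nu$ and is required to work only when $R^*\le\nu\le2R^*$.*

**Remark.** The proof uses (b) only on distributions for which $\theta$ and $1/R^*$ are polynomial in $d$. It therefore excludes the bounds in the last column of Table 1 even if they are multiplied by $\operatorname{polylog}(1/R^*)$ and a term $\operatorname{poly}(d,L,\theta)/m^{\Omega(1)}$ is added.

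**Proof.** Given formulas $\varphi$ and $\varphi'$ of which exactly one is satisfiable, we use the learner to tell which. Apply Theorem 6 to both, with $\gamma=\epsilon/4$ and the same sufficiently large $n$. This gives systems $Mv=b$ and $M'v'=b'$ with common $N$, $s$ and $G\ge4$.

*The distribution.* The weight vector is $w=(v,\tau,v',\tau',p_0,p_1,p_2)$, so $d=2N+5$. The *structural examples* are the inequalities in
$$v\ge0,\quad Mv=\tau b,\quad v'\ge0,\quad M'v'=\tau'b',$$
$$\tau\ge0,\quad-\tau'\le p_j\le\tau'\ \ (j=0,1,2),\quad\tau+\tau'>0.$$
Let $J$ be their number, and put
$$\rho=\frac1{8NGJ},\qquad\mu=\frac{\rho}{G^2s}.$$
The distribution $\mathcal P$ assigns the following masses, which are added if examples coincide.

- Each structural example has mass $\rho$.
- Each *soft example* $-v_i\ge0$ has mass $\mu$.
- Each *soft example* $-v'_i\ge0$ has mass $G\mu$.
- The *test examples* $p_0+p_1z+p_2z^2\ge0$, for $z=1,\dots,2^N$, share the remaining mass equally. Their total mass is at least $3/4$.

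We can sample from $\mathcal P$ in polynomial time, up to negligible error. Train the learner on $m$ examples, where $m$ is a sufficiently large polynomial in $N$. Then evaluate its output at a uniformly random test example $z$.

*Case 1: only $\varphi$ is satisfiable.* Take a solution $v$ with $s$ nonzero entries, set $\tau=1$, and set all other coordinates to zero. This shows that $R^*\le s\mu$. Every halfspace errs on a structural or soft example, so also $R^*\ge\mu$.

A halfspace of risk less than $\rho$ fits all structural examples. It also has $\tau'=0$. Otherwise $v'/\tau'$ would be a nonnegative solution of the second system, and the risk would exceed $Gs\cdot G\mu=\rho$. Consequently $p_0=p_1=p_2=0$, and the halfspace labels every test example $+1$.

For $r<\rho/2$, all members of $B(f^*,r)$ have risk less than $\rho$. On the support of $\mathcal P$ they can therefore disagree only at soft examples. So $\Delta B(f^*,r)=0$ for $r<\mu$, and $\Delta B(f^*,r)\le2NG\mu$ for $\mu\le r<\rho/2$. It follows that
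$$\theta\le\max\{2NG,\,2/\rho\}=2/\rho,\qquad\theta R^*\le2/G^2\le d^{-2+\epsilon}.$$
By (a) and (b), with probability at least $0.98$ the output predicts $+1$ on at least a third of the test examples. The probability of predicting $+1$ at $z$ is thus greater than $0.3$.

*Case 2: only $\varphi'$ is satisfiable.* Let $\mathcal P_z$ be $\mathcal P$ with the label of $z$ changed to $-1$. Take $v=0$, $\tau=0$, $\tau'=1$, and a solution $v'$ with $s$ nonzero entries. Let $(p_0,p_1,p_2)$ be the coefficients of a small positive multiple of the polynomial $\zeta\mapsto(\zeta-z)^2-1/2$. This halfspace fits all structural and test examples of $\mathcal P_z$, and its risk is at most $Gs\mu<\rho$.

Every minimizer under $\mathcal P_z$ therefore fits the structural examples. It has $\tau=0$, since $\tau>0$ would cost more than $Gs\mu$. Hence $\tau'>0$. If it labeled $z$ positive, replacing its $p_j$ as above would strictly reduce its risk. So every minimizer labels $z$ negative.

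By (a), a learner trained on $\mathcal P_z$ predicts $+1$ at $z$ with probability at most $0.01$. Samples from $\mathcal P$ and $\mathcal P_z$ can be coupled to coincide unless $z$ is drawn, which has probability at most $m2^{-N}\le0.01$. Our experiment therefore predicts $+1$ with probability at most $0.02$.

*Deciding satisfiability.* Repeating the experiment distinguishes the two cases with exponentially small error. We now use Selman's self-reduction [18]. Given a formula, compare its two restrictions to the values of the next variable, expressed by adding a clause, and keep the one selected.

If both restrictions are satisfiable, either choice is fine. If only one is, it is selected with high probability. After all variables are fixed, we check the assignment. Thus 3SAT is in RP.

*When $\nu$ is given.* Remove $v$ and all examples involving it. Add the single soft example $-\tau\ge0$ with mass $\nu=2Gs\mu\le\rho/2$.

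If $\varphi'$ is unsatisfiable, then $R^*=\nu$. The argument of Case 1 gives $\theta R^*\le4/G\le d^{-1+\epsilon}$, and $+1$ is predicted with probability greater than $0.3$.

If $\varphi'$ is satisfiable, claims 1 and 2 of Theorem 6 show that the optimal risk under $\mathcal P_z$ is $Gs\mu=\nu/2$. Every minimizer has $\tau=0$, so Case 2 applies.

The same $\nu$ is valid in both situations, and the experiment decides $\varphi'$. Self-reduction again gives NP = RP. ∎

## 7. From SLESS to Active Learning

Gelbhart and El-Yaniv observe that other PCS learners can replace ILESS inside their active learner [11]. With SLESS, query selection needs only the consistency oracle.

> **Strategy 2: Active-SLESS**
>
> Start with $g_0\equiv0$. For $j=1,\dots,k$:
>
> 1. Read $2^j$ new points. Give $x$ the label $f_{j-1}(x)$ if $g_{j-1}(x)=1$, and request its label otherwise.
> 2. Run SLESS on these examples with confidence parameter $\delta/(2k)$, obtaining $(f_j,g_j)$.
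>
> Return the labeled sample of the last round.

Let $m=2^{k+1}-2$ be the number of points read, and let $A'$ be $A$ with $\delta/(2k)$ in place of $\delta$.

**Theorem 11.** *Let $\alpha=\alpha(R^*+1/m)$ and $\theta=\theta_{f^*}(R^*+1/m)$. Given the earlier rounds, the returned sample consists of at least $m/2$ i.i.d. examples; let $R'$ be the risk under their distribution. With probability at least $1-\delta$, we have $R'(f^*)\le R^*$, every classifier $h$ satisfies*
$$R(h)-R^*\le R'(h)-R'(f^*),\tag{5}$$
*and the number of requested labels is*
$$O\big(\alpha^2\theta R^*m+(1+\alpha^2\theta)A'\log m\big).$$

**Proof.** Suppose inductively that all labels supplied by $f_{j-1}$ equal those of $f^*$. Substituting them cannot increase the risk of $f^*$. At a point with a supplied label, the excess loss of $h$ becomes $\mathbf 1\{h(x)\ne f^*(x)\}$, which is at least its original excess loss. So (5) holds in round $j$, and $f^*$ remains a minimizer.

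Apply Theorem 5 with $r=R^*+A'/2^j$. Except with probability $\delta/(2k)$, the induction continues, and each point of round $j+1$ is queried with probability at most $35\alpha^2\theta(R^*+A'/2^j)$.

A binomial variable exceeds twice its mean plus $3\ln(2k/\delta)$ with probability at most $\delta/(2k)$. Summing over the rounds completes the proof. ∎

By (5), any passive learner, exact or approximate, can be run once on the returned sample and keeps its guarantee. When $\theta$ is polylogarithmic, a single final ERM call gives the $R^*$ exponential speedup of [11].

## 8. Concluding Remarks

For halfspaces, exact agreement with the best hypothesis can be guaranteed in polynomial time under every distribution. The cost appears in coverage. With unlimited time, most points can be classified once $\theta R^*$ is below a small constant. In polynomial time the corresponding threshold is about $d^{-2}$, or $d^{-1}$ if the noise level is known. Knowledge of $R^*$ is unnecessary for the statistical bound of [11], yet it saves an efficient learner a factor of about $d$.

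Our upper and lower bounds for halfspaces match only up to logarithmic factors and $d^\epsilon$. The hard distributions also have $\theta$ polynomial in $d$, and they place examples on the decision boundary. Example 1 shows that oracle algorithms pay the square even when $\theta$ is constant. Whether an algorithm specific to halfspaces can do better for constant $\theta$, or under a margin or smoothness condition, remains open.

## Appendix A.

**Proof of Lemma 3.** If $u>1/2$, the subsamples are empty and $u\,\alpha(u)>1$, so the batch is always good. Assume $u\le1/2$. Then $\lambda/(2u)\le k\le\lambda/u$.

A hypothesis with $\hat R(f)\le u$ fits a subsample with probability at least $(1-u)^k\ge4^{-uk}\ge p$. By the Chernoff bound, it fits fewer than $pt/2$ subsamples with probability at most $e^{-pt/8}$. There are at most $(m+1)^d$ distinct behaviors of hypotheses on $S_m$.

For (b), apply Lemma 2 to the empirical distribution with $\epsilon=u\,\alpha(u)$. We have
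$$\epsilon k/2\ge6\lambda+d\log_2(2k+1).$$
So a subsample is fitted by a hypothesis of empirical error above $\epsilon$ with probability at most $2^{1-6\lambda}\le p/8$. By the Chernoff bound, this happens for $pt/2$ or more subsamples with probability at most $e^{-pt/8}$.

Since $pt/8\ge A/4$, the total failure probability is at most $((m+1)^d+1)e^{-A/4}\le\delta/8$. ∎

**Proof of Lemma 8.** Put $\kappa_0=nH\ell/q$. We may assume $\kappa_0\le1$. We claim that, for $i$ independent seeds, a set $V$ with $|V|\le H^{\ell i}$ has at least $(1-\kappa_0)^i|V|$ distinct hash tuples in expectation.

The case $i=0$ is trivial. For $i\ge1$, split $V$ into at most $H^{\ell(i-1)}$ blocks of size at most $H^\ell$. Given the first seed $y$, keep from each block one element for each hash value attained on it. By Lemma 7, at least $(1-\kappa_0)|V|$ elements are kept in expectation. Each fiber of $h_y$ contains at most $H^{\ell(i-1)}$ kept elements. Applying the induction hypothesis to each fiber, with the remaining seeds, proves the claim.

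List $U$ as $a_1,a_2,\dots$, with weights $w_1\ge w_2\ge\cdots$, and put $w_{|U|+1}=0$. Let $\varepsilon_i$ be the probability that $a_i$ is a duplicate. The number of duplicates among the first $j$ elements is $j$ minus the number of their distinct hash tuples. The claim therefore gives $\sum_{i\le j}\varepsilon_i\le\ell\kappa_0j=\kappa j$. Summation by parts yields
$$\sum_iw_i\varepsilon_i=\sum_j(w_j-w_{j+1})\sum_{i\le j}\varepsilon_i\le\kappa\sum_jj\,(w_j-w_{j+1})=\kappa\sum_iw_i.\qquad∎$$

## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209, 1998.

[2] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. *FOCS*, 2008.

[3] B. Aronov and S. Har-Peled. On approximating the depth and related problems. *SIAM Journal on Computing*, 38, 2008.

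[4] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54, 1997.

[5] M.-F. Balcan, A. Blum, S. Hanneke, and D. Sharma. Robustly-reliable learners under poisoning attacks. *COLT*, 2022.

[6] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.

[7] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[8] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[9] S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. *NIPS*, 2007.

[10] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11, 2010.

[11] R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. arXiv:1703.06536, 2017.

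[12] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56, 2009.

[13] S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.

[14] S. Hanneke. Teaching dimension and the complexity of active learning. *COLT*, 2007.

[15] J. Huang and B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172, 2025.

[16] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22, 1993.

[17] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55, 1949.

[18] A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13, 1979.

[19] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

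[20] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

[21] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

[22] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

[23] Y. Wiener and R. El-Yaniv. Agnostic pointwise-competitive selective classification. *Journal of Artificial Intelligence Research*, 52, 2015.
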